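\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Critical windows exist for every data distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model tends to fix a given feature of its output during a short interval of the sampling process, called a \emph{critical window}. Existing theory explains this for particular models of data, mostly mixtures of well-separated classes. We prove that narrow windows exist without any assumption on the data.

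For every distribution in every dimension, we construct a canonical self-adjoint \emph{critical time operator} on the space of square-integrable features. Each of its eigenfunctions emerges in a window whose standard deviation, in log noise level, is at most $1$, with exponential tails. A one-dimensional Gaussian already has standard deviation $0.907$ and the same tail exponent. For bounded data the eigenfunctions form a basis, and in general spectral bands take their place. An arbitrary feature has a wide window only to the extent that it combines different critical times. The same theorem holds for masked and uniform discrete diffusion.

For all log-concave data we identify the operator up to an additive $\ln\pi$. We also characterize when the window of an eigenfunction has vanishing width, and we show that any two classes split into pairs of sub-populations whose windows are asymptotically no wider than that of two point masses.
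\end{abstract}

\section{Introduction}

A diffusion model generates a sample by removing noise gradually \citep{ho,song}, but the content of the sample does not appear gradually. Experiments find that the class of an image, its background and its color are each settled over a short range of noise levels \citep{raya,georgiev,sclocchi,biroli}. \citet{lichen} named these ranges \emph{critical windows}, asked for a proof that they exist for a rich family of distributions, and gave one for separated mixtures of strongly log-concave components.

The theory has since been extended to other samplers and other class structures \citep{blink,achilli,liu}. In all of this work, a window is shown to be narrow by using a model of the data, and we cannot check any of these models for natural images or text. Features that vary continuously also fall outside the mixture framework, as Li and Chen point out. Yet the phenomenon is seen across datasets, which suggests that it comes from the noising process. This leads to the question:
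\begin{center}
\emph{Does \textbf{every} data distribution have narrow critical windows, and for which features?}
\end{center}
We show that it does, and that the features with narrow windows span the space of all features. As in \citet{lichen}, the reverse process is run in continuous time with the exact score.

\subsection{General framework}\label{sec:framework}

Draw $X\sim p$, add Gaussian noise of standard deviation $e^r$ to obtain $Y_r$, and run the reverse process from $Y_r$ to obtain a new sample $X'$. We call $r$ the \emph{level}. Generation runs from $r=+\infty$ down to $r=-\infty$. Time $t$ of the Ornstein--Uhlenbeck forward process corresponds to $r=\frac12\ln(e^{2t}-1)$. Since $\D r/\D t\ge1$, an upper bound on the width of a window in $r$ also holds in $t$.

\paragraph{Critical windows for arbitrary features.}
A \emph{feature} is any function $f\in L^2(p)$ with mean zero. Suppose that $f$ has variance one. Its \emph{retention curve} is
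\[
R_f(r)\triangleq\E[f(X)f(X')]\,.
\]
For a balanced label $f\in\{\pm1\}$, the probability that $X$ and $X'$ have the same label is $(1+R_f(r))/2$, which is the agreement curve plotted in experiments, averaged over $X$. The function $R_f$ decreases from $1$ to $0$, so $R_f(r)=\mu_f((r,\infty))$ for a probability measure $\mu_f$. We call $\mu_f$ the \emph{emergence law} of $f$. The feature has a narrow critical window when $\mu_f$ is concentrated.

Some features have wide windows, even for Gaussian data.

\begin{example}\label{ex:gauss}
For $p=\mathcal N(0,e^{2a})$ and $f(x)=e^{-a}x$, we have $R_f(r)=(1+e^{2(r-a)})^{-1}$. So $\mu_f$ is logistic, with mean $a$ and standard deviation $\pi/\sqrt{12}\approx0.907$.

Now let $p=\mathcal N(0,\mathrm{diag}(e^{2a},e^{-2a}))$ with $a$ large, and $f(x)=(e^{-a}x_1+e^{a}x_2)/\sqrt2$. Then $R_f\approx\frac12$ on most of $[-a,a]$. The label $\mathrm{sign}(f)$ has retention $\frac2\pi\arcsin R_f\approx\frac13$ there.
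\end{example}

\noindent The second $f$ is a sum of two features whose windows are narrow and far apart. Our main result says that every wide window, for every distribution, arises by superposition in this way.

\subsection{Our contributions}

We (1) decompose the features of any distribution into components with narrow windows, (2) locate these windows for concrete families and determine when they become sharp transitions, and (3) prove counterparts for discrete classes.

\paragraph{Universal critical windows.}
The mean of $\mu_f$ is a quadratic form in $f$, so we can write it as $\ip{f}{\T f}$. We call $\T$ the \emph{critical time operator}, and the points of its spectrum the \emph{critical times} of $p$.

\begin{theorem}[Informal, see Theorem~\ref{thm:master}]\label{thm:inf1}
Let $p$ be any distribution on $\R^d$ with bounded support. Then $\T$ has an orthonormal eigenbasis $f_1,f_2,\ldots$ with eigenvalues $\tau_1\ge\tau_2\ge\cdots$. The emergence law of $f_k$ has mean $\tau_k$ and standard deviation at most $1$, and for all $u\ge0$,
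\[
R_{f_k}(\tau_k+u)\le(1+2u)^2e^{-2u},\qquad 1-R_{f_k}(\tau_k-u)\le(1+2u)^2e^{-2u}.
\]
For any feature $f=\sum_kc_kf_k$ of variance one, let $\nu_f=\sum_kc_k^2\delta_{\tau_k}$. Then
\[
\Var(\nu_f)\le\Var(\mu_f)\le\Var(\nu_f)+1\,.
\]
\end{theorem}

\noindent Nothing in these bounds depends on $p$ or $d$. Bounded support serves only to make the spectrum discrete, and Theorem~\ref{thm:master} does not need it. By Example~\ref{ex:gauss}, the tail exponent $2$ is optimal and the standard deviation is optimal to within ten percent. The last display characterizes the features with narrow windows: they are the approximate eigenfunctions of $\T$.

The tail bounds hold uniformly over linear combinations of eigenfunctions on one side of a threshold. As a result, the best prediction of $f(X)$ from $Y_r$ is close to $\sum_{\tau_k>r}c_kf_k(X)$, up to the terms with $\tau_k$ near $r$ (Corollary~\ref{cor:lowpass}). In this sense every diffusion model is a hierarchical sampler, which determines the values $f_1(X),f_2(X),\ldots$ in the order of their critical times.

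The reason is that, given $X$, the noise at two levels a few units apart is almost independent. If the prediction of $f$ at level $r$ still depends on the noise, then a somewhat cleaner observation can average that noise away and improve the prediction by a definite amount. The total improvement is bounded, so the dependence on the noise cannot persist. When a retention curve stays flat, the prediction is therefore almost a function of $X$, that is, a feature which has already been decided. The operator $\T$ separates these decided parts at all levels at once.

\paragraph{Locating the critical times.}
For log-concave data the critical times are logarithms of wavelengths.

\begin{theorem}[Informal, see Theorem~\ref{thm:logconcave}]
Let $p$ be log-concave and let $L=-\Delta-\nabla\ln p\cdot\nabla$ be its Langevin operator. Then $-\frac12\ln L-\ln\pi\preceq\T\preceq-\frac12\ln L$.
\end{theorem}

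\noindent For a mixture of $K$ components with Poincar\'e constants at most $\Psi^2$, we show that at most $K-1$ critical times exceed $\ln\Psi$, with no separation assumption (Theorem~\ref{thm:mixture}). For arbitrary $p$, we show that the window of an eigenfunction shrinks to a point exactly when its prediction has diverging Hermite degree in the noise (Theorem~\ref{thm:degree}).

\paragraph{Discrete classes.}
Eigenfunctions are real-valued, so we also study labels. Every nondegenerate distribution with bounded support has a binary feature with a narrow window (Corollary~\ref{cor:binary}). For a prescribed label we prove the following in total variation (TV), the metric used by \citet{lichen}.

\begin{theorem}[Informal, see Theorem~\ref{thm:pairs}]
Any two distributions can be written as $p^\pm=\sum_jw_jp^{\pm,j}$, where each pair has a window ending at some level $r_j$. Above $r_j$, the two members of the pair are $\epsilon$-close in TV. Below $r_j-\ln\frac1\epsilon-\frac12\ln\ln\frac1\epsilon-O(1)$, a classifier that does not know $j$ tells them apart with error at most $\epsilon$. This width is asymptotically optimal.
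\end{theorem}

\section{Related work}

\paragraph{Comparison to \citet{lichen} and \citet{blink}.}
Li and Chen introduced the framework that we build on. They bracket a critical window between two times defined by TV distances between sub-mixtures, and they estimate these times when the component means are separated. \citet{blink} removed the log-concavity assumption and the dimension dependence from the bracketing theorem, and extended it to general localization samplers. The distance between the two times is bounded in examples, and Example~\ref{ex:gauss} shows that it has no bound in general. To our knowledge, Theorem~\ref{thm:master} is the first bound on the width of critical windows that holds for all distributions.

\paragraph{Speciation in specific data models.}
\citet{raya}, \citet{biroli} and \citet{sclocchi} study feature emergence with methods from statistical physics. \citet{achilli} give a free-entropy criterion for classes that need not differ in their means. \citet{liu} prove that windows sharpen when the class means separate faster than the sub-Gaussian fluctuations. \citet{chenwang} find the widths of the windows of random empirical measures. Within their models, these works give more precise information than ours.

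\paragraph{Spectral descriptions of diffusion.}
The view that image diffusion is autoregression over spatial frequencies is described by \citet{dieleman} and tested by \citet{pan}. Theorem~\ref{thm:master} gives a nonlinear version that holds for all data. \citet{moreira} use the singular functions of the conditional expectation at each fixed level for guidance. These functions vary with the level, whereas $\T$ gives a single decomposition for the whole trajectory.

The closest mathematical work is that of \citet{ko}, who study the top singular value. They bound it from above through the Poincar\'e constant, and from below for log-concave $p$, which gives a narrow window for that value in the log-concave case. Theorem~\ref{thm:logistic} gives a sharp narrow window for every singular value without log-concavity. The two inequalities at the start of the proof of Theorem~\ref{thm:logconcave} are versions of estimates from this line of work \citep{kp,kl,ko}.

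\paragraph{Origins of the techniques.}
We construct $\T$ by compressing a time operator to a subspace. This idea comes from the construction of localized Wannier functions in one-dimensional solids, where the position operator is compressed to an energy band \citep{kivelson,nenciu}. Our exponential weights are in the spirit of \citet{combes}. In that setting localization comes from a spectral gap of a Hamiltonian. Here it comes from the decay of maximal correlation along the noise, of the kind studied by \citet{dks}. The proof of Theorem~\ref{thm:pairs} combines minimax testing \citep{lecam} with amplification, as in the hard-core lemma of \citet{impagliazzo}.

\section{Technical preliminaries}

\subsection{Probability and diffusion basics}

\paragraph{Notation.}
Let $H$ be the space of mean-zero functions in $L^2(p)$. We identify $f\in H$ with the random variable $f(X)$, and write $\norm\cdot$ and $\ip\cdot\cdot$ for the $L^2$ norm and inner product. For a self-adjoint operator $A$, we write $\one_J(A)$ for its spectral projection onto $J\subset\R$. Random variables $V,W$ have \emph{maximal correlation} at most $\rho$ if $\norm{\E[g(W)\mid V]}\le\rho\norm{g(W)}$ for all centered $g(W)\in L^2$.

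We use Mehler's formula. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{Id}$, and $g$ is a combination of Hermite polynomials of degree exactly $k$, then
\begin{equation}\label{eq:mehler}
\E[g(Z')\mid Z]=\rho^kg(Z)\,.
\end{equation}

\paragraph{Diffusion model basics.}
The forward process $\D X_t=-X_t\,\D t+\sqrt2\,\D W_t$ with $X_0=X\sim p$ can be written as $X_t=e^{-t}(X+B_{e^{2t}-1})$, where $B$ is a standard Brownian motion independent of $X$. So up to rescaling, \emph{Gaussian diffusion} is the process
\[
Y_r=X+B_{e^{2r}},\qquad r\in\R\,.
\]
The reverse process is its time reversal. Started at $Y_r$, it outputs a sample $X'$ from the conditional law of $X$ given $Y_r$. For a finite measure $q$ we write $q_r=q*\mathcal N(0,e^{2r}\mathrm{Id})$.

In \emph{discrete diffusion}, $X$ is a string over a finite alphabet, and each coordinate is independently resampled at rate $1$ from a fixed law. That law is a point mass on a mask symbol for masked diffusion, and is uniform for uniform diffusion. Here $Y_r$ denotes the state at the time $t$ with $r=\frac12\ln(e^t-1)$.

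The master theorem uses two properties of the noise. Write $M^f_r\triangleq\E[f(X)\mid Y_r]$.

\begin{assumption}[Markov noise]\label{as:markov}
Given $Y_a$, the process $(Y_b)_{b\ge a}$ is independent of $X$. For each $f\in H$, the map $r\mapsto M_r^f$ is continuous in $L^2$, with limits $f(X)$ at $-\infty$ and $0$ at $+\infty$.
\end{assumption}

\begin{assumption}[Decorrelation]\label{as:corr}
For $a<b$ and every $x$, conditionally on $X=x$, the maximal correlation of $Y_a$ and $Y_b$ is at most $e^{-(b-a)}$.
\end{assumption}

\begin{lemma}\label{lem:noise}
For every $p$, Gaussian and discrete diffusion satisfy Assumptions~\ref{as:markov} and~\ref{as:corr}.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:noise}.

\subsection{Main framework: the emergence time as an operator}\label{sec:operator}

\paragraph{Noising and denoising.}
Define
\[
U_rf\triangleq\E[f(X')\mid X]=\E[M_r^f\mid X]\,.
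\]
Then $\ip{f}{U_rg}=\ip{M^f_r}{M^g_r}$. So $U_r$ is self-adjoint, $0\preceq U_r\preceq I$, and $R_f(r)=\ip f{U_rf}=\norm{M_r^f}^2$. If the experiment starts from a sub-population with density $h$ relative to $p$, its output has density $U_rh$. Thus $U_r$ also describes the targeted reverse process of \citet{lichen}.

\paragraph{The time operator.}
Let $\mathcal H$ be the closed linear span of the random variables $M_r^f$, over $f\in H$ and $r\in\R$. It contains $H$, and $P\triangleq\E[\,\cdot\mid X]$ is the orthogonal projection of $\mathcal H$ onto $H$. Let
\[
\Pi_r\triangleq\E[\,\cdot\mid(Y_b)_{b\ge r}]\,.
\]
By Assumption~\ref{as:markov}, $\Pi_rf=M_r^f$ and $\Pi_aM_b^f=M^f_{\max(a,b)}$. So the $\Pi_r$ form a strongly continuous family of orthogonal projections of $\mathcal H$, decreasing from $I$ to $0$. By the spectral theorem there is a self-adjoint operator $\Theta$ on $\mathcal H$ with
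\[
\one_{(r,\infty)}(\Theta)=\Pi_r\,.
\]
The spectral measure of $\Theta$ at $f\in H$ is the emergence law $\mu_f$, which has total mass $\norm f^2$.

The operator $\Theta$ does not map features to features, because predictions depend on the noise. We measure this dependence by
\[
\xi^f_r\triangleq(I-P)\Pi_rf=M_r^f-U_rf,\qquad v_f(r)^2\triangleq\norm{\xi^f_r}^2=\ip f{(U_r-U_r^2)f}\,.
\]
Let $\Theta_n=\max(-n,\min(\Theta,n))$. For continuously differentiable $\varphi$ we have $\varphi(\Theta_n)=\varphi(-n)I+\int_{-n}^n\varphi'(r)\Pi_r\,\D r$, and hence
\begin{equation}\label{eq:rep}
(I-P)\varphi(\Theta_n)f=\int_{-n}^n\varphi'(r)\,\xi_r^f\,\D r\qquad\text{for }f\in H\,.
\end{equation}

\section{Master theorem for critical windows}\label{sec:master}

The \emph{critical time operator} is
\[
\T f\triangleq P\Theta f,\qquad\dom(\T)\triangleq H\cap\dom(\Theta)=\Bigl\{f\in H:\int r^2\,\D\mu_f<\infty\Bigr\}\,.
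\]
Equivalently, $\T f=\lim_n\T_nf$, where
\begin{equation}\label{eq:Tn}
\T_n\triangleq P\Theta_n|_H=-nI+\int_{-n}^nU_r\,\D r\,.
\end{equation}
Up to an affine change, $\T_n$ is the operation of noising and denoising at a uniformly random level. Throughout, we set
\[
\eta(u)\triangleq(1+2u)e^{-u}.
\]

\subsection{Main result and proof}

\begin{theorem}\label{thm:master}
Let $p$ be any distribution, and let the noise satisfy Assumptions~\ref{as:markov} and~\ref{as:corr}. Then $\T$ is self-adjoint on $H$. Let $\nu_f(J)=\norm{\one_J(\T)f}^2$ be its spectral measure at $f$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $f\in\dom(\T)$ and $\norm f=1$, then $\mu_f$ and $\nu_f$ have the same mean, and
\[
\Var(\nu_f)\le\Var(\mu_f)\le\Var(\nu_f)+1\,.
\]
\item For all $f\in H$ and $|\beta|<1$,
\[
(1-\beta^2)^2\int e^{2\beta r}\,\D\nu_f\le\int e^{2\beta r}\,\D\mu_f\le\frac1{(1-\beta^2)^2}\int e^{2\beta r}\,\D\nu_f\,.
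\]
\item Let $u\ge0$. If $\nu_f$ is supported on $(-\infty,b]$, then $\norm{M^f_{b+u}}\le\eta(u)\norm f$. If $\nu_f$ is supported on $[a,\infty)$, then $\norm{f-M^f_{a-u}}\le\eta(u)\norm f$.
\item For discrete diffusion, and for Gaussian diffusion when $p$ has bounded support, $\T$ has an orthonormal eigenbasis. Only finitely many eigenvalues, counted with multiplicity, lie above any given level.
\end{enumerate}
\end{theorem}

\noindent For any $p$ and $\delta>0$, the space $H$ is the orthogonal sum of the bands $\one_{[j\delta,(j+1)\delta)}(\T)H$ over $j\in\mathbb Z$. Every unit feature in a band has $\Var(\mu_f)\le1+\delta^2/4$ and satisfies both tail bounds in (c). So the features with narrow windows span $H$ even when the spectrum is continuous.

The proof rests on the next lemma. Its second part says that dependence on the noise forces the feature to emerge at a definite rate.

\begin{lemma}\label{lem:key}
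For every $f\in H$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|\ip{\xi_a^f}{\xi_b^f}|\le e^{-|a-b|}\,v_f(a)v_f(b)$ for all $a,b$;
\item $2v_f(r)^2\,\D r\le\mu_f(\D r)$ as measures on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $X$, the variables $\xi_a^f$ and $\xi_b^f$ are centered functions of $Y_a$ and $Y_b$. So (i) follows from Assumption~\ref{as:corr} and Cauchy--Schwarz.

For (ii), let $a<b$ and $g\in H$. We build a predictor at level $a$ by averaging the prediction of $g$ at level $b$ over the additional noise. Set $G=\E[M_b^g\mid Y_a]$. By the Markov property,
\[
G=\E[M_b^g\mid X,Y_a]=U_bg+\zeta,\qquad\zeta\triangleq\E[\xi_b^g\mid X,Y_a]\,.
\]
The term $\zeta$ is orthogonal to all functions of $X$. Since $G$ is a function of $Y_a$, we have $\ip{M_a^f}G=\ip fG=\ip f{U_bg}$. Expanding $\norm{M_a^f-G}^2\ge0$ and using Assumption~\ref{as:corr} gives
\begin{equation}\label{eq:test}
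R_f(a)\ge2\ip f{U_bg}-\norm{U_bg}^2-\norm\zeta^2,\qquad\norm\zeta\le e^{-(b-a)}v_g(b)\,.
\end{equation}
Take $g=f$ and $a=b-\delta$. As $\norm{U_bf}^2=R_f(b)-v_f(b)^2$, we get
\[
\mu_f((b-\delta,b])\ge(1-e^{-2\delta})\,v_f(b)^2.
\]
Multiply by $\psi(b)/\delta$, where $\psi\ge0$ is continuous and compactly supported, and integrate over $b$. Letting $\delta\to0$ gives $\int\psi\,\D\mu_f\ge2\int\psi\,v_f^2\,\D r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
\emph{Step 1: $\Theta$ nearly preserves $H$.} Let $f\in H$. By Eq.~\eqref{eq:rep}, Lemma~\ref{lem:key} and Young's convolution inequality,
\begin{equation}\label{eq:comm}
\norm{(I-P)\Theta_nf}^2\le\iint e^{-|a-b|}v_f(a)v_f(b)\,\D a\,\D b\le2\int v_f(r)^2\,\D r\le\norm f^2.
\end{equation}
So $C_n\triangleq(I-P)\Theta_nP$ has norm at most $1$ on $\mathcal H$.

\emph{Step 2: self-adjointness and (a).} We have $\Theta_nP=P\Theta_n+C_n-C_n^*$. For $G\in\dom(\Theta)$ this gives $\norm{\Theta_nPG}\le\norm{\Theta G}+2\norm G$ for all $n$, so $PG\in\dom(\Theta)$ by monotone convergence. It follows that the uniformly bounded operators $C_n+C_n^*$ converge on $\dom(\Theta)$, and hence strongly, to a bounded self-adjoint operator $C$. Therefore
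\[
\Theta-C=P\Theta P+(I-P)\Theta(I-P)
\]
is self-adjoint on $\dom(\Theta)$. It commutes with $P$, so its restriction to $H$, which is $\T$, is self-adjoint.

For $f\in\dom(\T)$ we have $\ip f{\Theta f}=\ip f{\T f}$ and $\norm{\Theta f}^2=\norm{\T f}^2+\norm{(I-P)\Theta f}^2$. For unit $f$ this says that the two means agree and that
\begin{equation}\label{eq:var}
\Var(\mu_f)=\Var(\nu_f)+\norm{(I-P)\Theta f}^2.
\end{equation}
The last term is at most $1$ by Eq.~\eqref{eq:comm}.

\emph{Step 3: exponential moments.} Fix $n$ and a nonzero $g\in H$. For $|\beta|<1$, put
\[
h=e^{-\beta\T_n}g\in H,\qquad F(\beta)=\ip h{e^{2\beta\Theta_n}h}\,.
\]
All operators here are bounded, so we may differentiate in $\beta$. Since $(\Theta_n-\T_n)h=(I-P)\Theta_nh$, Eq.~\eqref{eq:rep} gives
\[
F'(\beta)=2\bigl\langle(I-P)e^{2\beta\Theta_n}h,\,(I-P)\Theta_nh\bigr\rangle=4\beta\int_{-n}^n\!\int_{-n}^ne^{2\beta a}\ip{\xi_a^h}{\xi_b^h}\,\D a\,\D b\,.
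\]
Let $w(r)=e^{\beta r}v_h(r)\one_{[-n,n]}(r)$. Lemma~\ref{lem:key}(ii) gives $\int w^2\le F(\beta)/2$. The function $z\mapsto e^{\beta z-|z|}$ has integral $2/(1-\beta^2)$. So by Lemma~\ref{lem:key}(i) and Young's inequality,
\[
|F'(\beta)|\le4|\beta|\iint e^{\beta(a-b)-|a-b|}\,w(a)w(b)\,\D a\,\D b\le\frac{4|\beta|}{1-\beta^2}\,F(\beta)\,.
\]
Integrating from $0$, we get $|\ln(F(\beta)/\norm g^2)|\le-2\ln(1-\beta^2)$. For fixed $\beta$ and $f\in H$, the choice $g=e^{\beta\T_n}f$ yields
\begin{equation}\label{eq:trunc}
(1-\beta^2)\norm{e^{\beta\T_n}f}\le\norm{e^{\beta\Theta_n}f}\le(1-\beta^2)^{-1}\norm{e^{\beta\T_n}f}\,.
\end{equation}
Part (b) follows by letting $n\to\infty$, which we justify in Appendix~\ref{app:limit}.

\emph{Step 4: tails.} Suppose $\nu_f$ is supported on $(-\infty,b]$. For $0\le\beta<1$, Markov's inequality and (b) give
\[
\norm{M^f_{b+u}}=\mu_f((b+u,\infty))^{1/2}\le\frac{e^{-\beta u}}{1-\beta^2}\norm f\,.
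\]
Take $\beta=u/(1+u)$, so that $\beta u=u-\beta$ and $1/(1-\beta)=1+u$. As $e^\beta\le(1+\beta)^2$ on $[0,1]$, the prefactor is at most $e^{-u}(1+u)(1+\beta)=\eta(u)$. For the other tail, use $\norm{f-M^f_{a-u}}^2=\mu_f((-\infty,a-u])$ and replace $\beta$ by $-\beta$.

\emph{Step 5: discrete spectrum.} For discrete diffusion $H$ is finite-dimensional. For Gaussian diffusion with bounded support, $U_r$ is compact (Lemma~\ref{lem:compact}). By (c), every $f$ in the range of $\one_{[a,\infty)}(\T)$ satisfies $\ip f{U_{a-3}f}\ge(1-\eta(3)^2)\norm f^2\ge\frac12\norm f^2$. By compactness this range is finite-dimensional for every $a$, which proves (d).
\end{proof}

\subsection{Consequences for the sampling process}

Noising and denoising at level $r$ keeps the part of a feature with critical times above $r$ and erases the rest.

\begin{corollary}\label{cor:lowpass}
Let $f\in H$ and $f_{>r}=\one_{(r,\infty)}(\T)f$. For all $r\in\R$ and $u>0$,
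\[
\norm{U_rf-f_{>r}}\le\norm{M_r^f-f_{>r}}\le\eta(u)\norm f+\nu_f((r-u,r+u))^{1/2}.
\]
\end{corollary}

\begin{proof}
The first inequality follows by applying $P$. For the second, split $f=f_-+f_0+f_+$ along the spectral intervals $(-\infty,r-u]$, $(r-u,r+u)$ and $[r+u,\infty)$ of $\T$. Let $Q=\one_{(r,\infty)}(\T)P$. Then
\[
M_r^f-f_{>r}=\Pi_rf_--(I-\Pi_r)f_++(\Pi_r-Q)f_0\,.
\]
The first two terms are orthogonal, so their sum has norm at most $\eta(u)\norm f$ by Theorem~\ref{thm:master}(c). A difference of two orthogonal projections has norm at most $1$, which bounds the third term.
\end{proof}

\begin{remark}[Single trajectories]
Let $f$ be a unit feature with $\nu_f$ supported on $[a,b]$. The prediction $M_r^f$ is a martingale along the reverse process, so Doob's inequality gives
\[
\E\sup_{r\ge b+u}|M_r^f|^2\le4\eta(u)^2,\qquad\E\sup_{r\le a-u}|M_r^f-f(X)|^2\le9\eta(u)^2.
\]
On most trajectories, the prediction stays near zero before the window and near its final value after the window.
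\end{remark}

\begin{remark}[Interventions]
For the same $f$, modify the sampler in any way outside $[a-u,b+u]$, for example by guidance. Suppose the new law of the trajectory has density $\Lambda\in L^2$ relative to the old one. Then $\Pi_{a-u}\Lambda=\Pi_{b+u}\Lambda$, so $\Lambda-1$ is orthogonal to $M^f_{a-u}-M^f_{b+u}$. By Theorem~\ref{thm:master}(c), the mean of $f$ changes by at most $\sqrt2\,\eta(u)\norm{\Lambda-1}$.
\end{remark}

\section{Instantiating the master theorem}

From now on we consider Gaussian diffusion.

\subsection{Log-concave distributions}

Let $p$ have a log-concave density. Let $L$ be the self-adjoint operator on $H$ associated with the form $\E_p|\nabla f|^2$, closed from bounded Lipschitz functions. It is injective, because $p$ has a finite Poincar\'e constant $C_P$.

\begin{theorem}\label{thm:logconcave}
For every log-concave $p$, the operators $\T$ and $\ln L$ have the same domain, and
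\[
-\tfrac12\ln L-\ln\pi\;\preceq\;\T\;\preceq\;-\tfrac12\ln L\,.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:logconcave}. The upper bound is attained in Example~\ref{ex:gauss}. In particular the largest critical time is within $\ln\pi$ of $\frac12\ln C_P$, in agreement with \citet{ko}. By the recent proof of the Kannan--Lov\'asz--Simonovits conjecture (see \citealp{bkl}), this is $\frac12\ln\norm{\mathrm{Cov}(p)}_{\mathrm{op}}+O(1)$, the time proposed by \citet{biroli}. The theorem locates the rest of the spectrum to the same precision.

\subsection{Mixtures without separation}

A distribution $q$ has Poincar\'e constant at most $\Psi^2$ if $\Var_q(f)\le\Psi^2\,\E_q|\nabla f|^2$ for all locally Lipschitz $f$. This includes the $1/\Psi^2$-strongly log-concave components of \citet{lichen}.

\begin{theorem}\label{thm:mixture}
Let $p=\sum_{i=1}^Kw_ip^i$, where $w_i>0$ and each $p^i$ has Poincar\'e constant at most $\Psi^2$. Then the spectrum of $\T$ above $\ln\Psi$ consists of at most $K-1$ eigenvalues, counted with multiplicity.
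\end{theorem}

\begin{proof}
Otherwise the range of $\one_{(\ln\Psi,N]}(\T)$ has dimension at least $K$ for some finite $N$. The conditions $\E_{p^i}f=0$ impose at most $K-1$ independent constraints on $H$. So this range contains a unit feature $f$ that is centered under every $p^i$, and $\ip f{\T f}>\ln\Psi$.

Theorem 1.1 of \citet{ko} states that under a distribution with Poincar\'e constant at most $\Psi^2$, every centered $g$ satisfies $\E[\E[g\mid Y_r]^2]\le(1+e^{2r}/\Psi^2)^{-1}\E g^2$. Revealing the component of $X$ can only increase the second moment of the prediction. Hence $R_f(r)\le(1+e^{2r}/\Psi^2)^{-1}$ for all $r$. The right side is the tail of a logistic law with mean $\ln\Psi$, so $\mu_f$ has mean at most $\ln\Psi$. This is a contradiction.
\end{proof}

\noindent Remove from $[\ln\Psi+u,\infty)$ the intervals of radius $u$ around these eigenvalues. On each remaining interval, Corollary~\ref{cor:lowpass} shows that $U_r$ is within $\eta(u)$ of a fixed projection. If we noise and denoise a sub-mixture of total weight $w$, the output law therefore varies by at most $\eta(u)/\sqrt w$ in TV over such an interval. Above the scale of its components, the sampler thus acts in at most $K-1$ short windows, however the components are arranged.

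\subsection{Windows of vanishing width}

Some models have transitions whose width tends to zero with the system size \citep{sclocchi,chenwang}. We give a criterion for this that applies to any $p$.

Write $Y_r=X+e^rZ_r$. For a unit feature $f$, let $\xi_{r,k}$ be the degree-$k$ part of the Hermite expansion of $M_r^f$ in $Z_r$, with $X$ held fixed. Define the \emph{noise degree} $D_f\in\{1,2,\ldots,\infty\}$ by
\[
\Pr(D_f=k)\triangleq2k\int\norm{\xi_{r,k}}^2\,\D r\,,\qquad k\ge1\,.
\]
The proof below shows that these numbers sum to at most $1$. Any remaining mass is placed at $\infty$.

\begin{theorem}\label{thm:degree}
For every $p$ and every unit eigenfunction $f$ of $\T$,
\[
\tfrac12\bigl(\E[D_f^{-1}]\bigr)^2\le\Var(\mu_f)\le\E[D_f^{-2}]\,.
\]
So along any sequence of distributions and eigenfunctions, $\Var(\mu_f)\to0$ if and only if $D_f\to\infty$ in probability.
\end{theorem}

\begin{proof}
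The vectors $Z_a$ and $Z_b$ are independent of $X$ and have cross-covariance $e^{-|a-b|}\mathrm{Id}$. In Eq.~\eqref{eq:test} with $g=f$ and $a=b-\delta$, Eq.~\eqref{eq:mehler} gives $\norm\zeta^2=\sum_{k\ge1}e^{-2k\delta}\norm{\xi_{b,k}}^2$. Therefore
\[
\mu_f((b-\delta,b])\ge\sum_{k\ge1}(1-e^{-2k\delta})\norm{\xi_{b,k}}^2.
\]
The left side integrates over $b$ to $\delta$. Dividing by $\delta$ and applying Fatou's lemma shows that $D_f$ is well defined.

By Eq.~\eqref{eq:mehler}, parts of different degrees are orthogonal, and $|\ip{\xi_{a,k}}{\xi_{b,k}}|\le e^{-k|a-b|}\norm{\xi_{a,k}}\norm{\xi_{b,k}}$. We repeat Eq.~\eqref{eq:comm} in each degree and use Eq.~\eqref{eq:var} with $\Var(\nu_f)=0$. This gives
\[
\Var(\mu_f)\le\sum_{k\ge1}\frac2k\int\norm{\xi_{r,k}}^2\,\D r=\E[D_f^{-2}]\,.
\]
For the lower bound, $v_f(r)^2=R_f(r)-\norm{U_rf}^2\le R_f(r)(1-R_f(r))$. For independent $\tau,\tau'\sim\mu_f$, it follows that
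\[
\E[D_f^{-1}]=2\int v_f^2\,\D r\le2\int R_f(1-R_f)\,\D r=\E|\tau-\tau'|\le\sqrt{2\Var(\mu_f)}\,.\qedhere
\]
\end{proof}

\section{Critical windows for classes}

\subsection{Every distribution makes a binary decision}

We first show that every eigenvalue of $U_r$ falls at least as fast as the logistic curve of Example~\ref{ex:gauss}.

\begin{theorem}\label{thm:logistic}
For every $p$ and $a<b$,
\begin{equation}\label{eq:logistic}
U_a\succeq U_b\bigl(U_b+e^{-2(b-a)}(I-U_b)\bigr)^{-1}.
\end{equation}
Suppose $p$ has bounded support and $k\le\dim H$. Let $\lambda_k(r)$ be the $k$-th largest eigenvalue of $U_r$ on $H$. Then there is $r_k\in\R$ such that for all $u>0$,
\[
\lambda_k(r_k+u)\le\frac1{1+e^{2u}},\qquad1-\lambda_k(r_k-u)\le\frac1{1+e^{2u}}\,.
\]
\end{theorem}

\begin{proof}
Let $A=U_b+e^{-2(b-a)}(I-U_b)$. It is invertible and commutes with $U_b$. Eq.~\eqref{eq:test} gives $R_f(a)\ge2\ip f{U_bg}-\ip g{U_bAg}$, and taking $g=A^{-1}f$ proves Eq.~\eqref{eq:logistic}.

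The function $\psi(x)=x/(x+e^{-2(b-a)}(1-x))$ is increasing on $[0,1]$. So the min--max principle gives $\lambda_k(a)\ge\psi(\lambda_k(b))$. Let $r_k=\inf\{r:\lambda_k(r)\le\frac12\}$. This is finite, because $\lambda_k\to1$ at $-\infty$ by Assumption~\ref{as:markov} and $\lambda_k\to0$ at $+\infty$ by Lemma~\ref{lem:compact}. The first bound follows by taking $b=r_k+u$ and $a\downarrow r_k$. The second follows by taking $a=r_k-u$ and $b\uparrow r_k$.
\end{proof}

\noindent Eq.~\eqref{eq:logistic} is an equality on the linear feature of a one-dimensional Gaussian.

\begin{corollary}\label{cor:binary}
Let $p$ have bounded support and not be a point mass, and let $0<\epsilon<1$. There is a set $S$ whose centered and normalized indicator $f$ satisfies
\[
R_f\bigl(r_1+\tfrac12\ln\tfrac1\epsilon\bigr)\le\epsilon,\qquad R_f\bigl(r_1-\ln\tfrac3\epsilon\bigr)\ge1-\epsilon\,.
\]
\end{corollary}

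\begin{proof}
The first bound holds for every unit feature, by Theorem~\ref{thm:logistic}. At $r=r_1-\ln(3/\epsilon)$, the reversible Markov operator $U_r$ has spectral gap at most $\epsilon^2/9$. Cheeger's inequality \citep{lawler} states that the gap is at least $\kappa^2/8$, where
\[
\kappa=\inf_S\frac{\ip{\one_S}{(I-U_r)\one_S}}{p(S)p(S^c)}\,.
\]
So $\kappa<\epsilon$. The ratio in the infimum equals $1-R_f(r)$.
\end{proof}

\noindent We can apply the corollary again to $p$ conditioned on $S$ and on $S^c$, and so on. This produces a binary tree of classes in which each split has a narrow window under the diffusion of its parent class. The windows need not be ordered along the tree.

\subsection{Decomposing an arbitrary pair of classes}

A prescribed label can have a wide window, as in Example~\ref{ex:gauss}. We now show that this happens only because different sub-populations become distinguishable at different levels. Let
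\[
\omega(\epsilon)\triangleq\frac12\ln\Bigl(1+\frac{4\ln(1/\epsilon)}{\pi\epsilon^2}\Bigr)\,.
\]

\begin{theorem}\label{thm:pairs}
Let $p^+,p^-$ be any distributions on $\R^d$. Fix $0<\epsilon<\frac12$, a lowest level $r_0$ and a spacing $\delta>0$, and put $r_j=r_0+j\delta$. There are weights $w_j\ge0$ and distributions $p^{\pm,j}$ with $p^\pm=\sum_{j\ge0}w_jp^{\pm,j}$, such that the following hold for the indices with $w_j>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\TV(p_r^{+,j},p_r^{-,j})\le\epsilon$ for all $r\ge r_j$.
\item For each $r$ there is a classifier $c_r:\R^d\to\{+,-\}$ such that for every $j\ge1$ with $r\le r_j-\omega(\epsilon)-\delta$,
\[
\Pr\bigl(c_r(Y_r)\ne\pm\mid X=x\bigr)\le\epsilon\qquad\text{for $p^{\pm,j}$-almost every }x\,.
\]
\end{enumerate}
\end{theorem}

\noindent It is essential that $c_r$ does not depend on $j$, since otherwise one could pair up individual points arbitrarily.

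\begin{proof}
Call two finite measures $\alpha^+,\alpha^-$ of equal mass $m$ \emph{matched at level $r$} if $\norm{\alpha^+_r-\alpha^-_r}_{L^1}\le2\epsilon m$. By the triangle inequality, a countable sum of matched pairs with finite total mass is matched.

\emph{Construction.} Start with the remainders $p^+,p^-$, and treat $j=0,1,\ldots$ in turn. At stage $j$, repeatedly remove from the remainders a pair of sub-measures matched at level $r_j$, whose mass is at least half the supremum of such masses. The removed masses are summable, so the supremum tends to zero. The limiting remainders therefore contain no nonzero pair matched at level $r_j$. Let $w_jp^{\pm,j}$ be the total removed at stage $j$. Then (i) holds at $r_j$, and it holds at larger levels by data processing.

Any two nonzero finite measures of equal mass are matched at all sufficiently large levels. So nothing can survive every stage, and $p^\pm=\sum_jw_jp^{\pm,j}$.

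\emph{A weak test for the remainders.} Fix $r$, and let $J\ge1$ be the smallest index with $r\le r_J-\omega(\epsilon)-\delta$. Put $b=r_{J-1}\ge r+\omega(\epsilon)$. The remainders after stage $J-1$ are $q^\pm=\sum_{j\ge J}w_jp^{\pm,j}$, and we may assume they are nonzero.

Let $\mathcal A^\pm\subset L^1(\R^d)$ consist of the densities $\alpha_b$, where $\alpha$ is a probability measure with bounded density relative to $q^\pm$. Both sets are convex. Their distance is at least $2\epsilon$, since a closer pair could be scaled down to a matched pair of sub-measures of $q^\pm$. By the Hahn--Banach theorem there is $\varphi:\R^d\to[-1,1]$ with $\int\varphi\,(\alpha_b^+-\alpha_b^-)\ge2\epsilon$ for all $\alpha_b^\pm\in\mathcal A^\pm$. Let $Z$ be standard Gaussian and put $\psi(x)=\E\varphi(x+e^bZ)$. Then for some threshold $\theta$,
\[
\psi\ge\theta+\epsilon\quad q^+\text{-a.e.},\qquad\psi\le\theta-\epsilon\quad q^-\text{-a.e.}
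\]

\emph{Amplification.} Let $\sigma^2=e^{2b}-e^{2r}$ and $g(y)=\E\varphi(y+\sigma Z)$. Set $c_r(y)=+$ if $g(y)>\theta$, and $c_r(y)=-$ otherwise. We have $\E g(x+e^rZ)=\psi(x)$. Also $\nabla g(y)=\sigma^{-1}\E[Z\varphi(y+\sigma Z)]$, so $|\nabla g|\le\sqrt{2/\pi}/\sigma$. Thus $z\mapsto g(x+e^rz)$ is $\ell$-Lipschitz, where
\[
\ell^2=\frac{2/\pi}{e^{2(b-r)}-1}\le\frac{\epsilon^2}{2\ln(1/\epsilon)}\,.
\]
An error requires this function to deviate from its mean by $\epsilon$ in a specified direction. By Gaussian concentration, this has probability at most $e^{-\epsilon^2/(2\ell^2)}\le\epsilon$.
\end{proof}

\begin{remark}[Optimality]
Let $p^\pm$ be point masses at $\pm m\in\R$ with $m>0$, and let $\Phi$ be the Gaussian distribution function. Condition (i) requires $e^{r_j}\ge m/\Phi^{-1}(\frac{1+\epsilon}2)$. Classification with error $\epsilon$ requires $e^r\le m/\Phi^{-1}(1-\epsilon)$. These levels differ by $\omega(\epsilon)-o(1)$ as $\epsilon\to0$, so $\omega(\epsilon)$ is optimal up to an additive $o(1)$.
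\end{remark}

\section{Conclusion}

We have shown that narrow critical windows follow from the way diffusion models add noise. The data distribution determines which features have narrow windows and where those windows lie, and both are recorded by one operator. The bound on the width is the same for all data, in all dimensions, for both Gaussian and discrete diffusion.

\paragraph{Limitations and future directions.}
The master theorem is a mean-square statement about the exact stochastic sampler. It does not say that different windows are disjoint. It also does not say that eigenfunctions are meaningful to a person, and they may be concentrated on rare samples. What it gives in the other direction is that any feature whose emergence law has small variance is an approximate eigenfunction. By Eq.~\eqref{eq:Tn}, the quadratic form of $\T_n$ can be estimated from pairs $(X,X')$ drawn at random levels. It would be interesting to learn the leading eigenfunctions of a trained model in this way and compare them with human labels. On the mathematical side, the best constant in Theorem~\ref{thm:master}(a) lies in $[\pi^2/12,1]$, and we do not know its value.

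\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{proof}
Both processes are Markov. Since conditional expectations are contractions, it suffices to check the rest of Assumption~\ref{as:markov} for bounded continuous $f\in H$. The Markov property gives $\norm{M_a^f-M_b^f}^2=|R_f(a)-R_f(b)|$. Moreover,
\[
\norm f^2-R_f(r)=\inf_{\sup|g|\le\sup|f|}\E\bigl(f(X)-g(Y_r)\bigr)^2,
\]
and the right side is Lipschitz, for the TV distance, in the law of $(X,Y_r)$. That law is TV-continuous in $r$, which gives continuity. Its TV distance to a product law tends to $0$ as $r\to\infty$, which gives the limit $0$. Taking $g=f$ gives the limit at $-\infty$.

We turn to Assumption~\ref{as:corr}. For Gaussian diffusion, $e^{-a}B_{e^{2a}}$ and $e^{-b}B_{e^{2b}}$ have cross-covariance $e^{-(b-a)}\mathrm{Id}$, so Eq.~\eqref{eq:mehler} applies.

For discrete diffusion, the coordinates are independent given $X$. The maximal correlation of a family of independent pairs is the largest of their maximal correlations \citep{wits}. So consider one coordinate $x_t$, started at $x$ and resampled from a law $q$. For a function $g$, put $V=\Var_q(g)$ and $W=(g(x)-\E_qg)^2$. The law of $x_t$ is $e^{-t}\delta_x+(1-e^{-t})q$, so
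\[
e^{2t}\,\Var(g(x_t))=(e^t-1)(e^tV+W)\,.
\]
For $t<t'$, the conditional expectation $\E[g(x_{t'})\mid x_t]$ is $e^{t-t'}g(x_t)$ plus a constant. Therefore
\[
\frac{\Var(\E[g(x_{t'})\mid x_t])}{\Var(g(x_{t'}))}=\frac{(e^t-1)(e^tV+W)}{(e^{t'}-1)(e^{t'}V+W)}\le\frac{e^t-1}{e^{t'}-1}\,.
\]
The right side is $e^{-2(b-a)}$, where $a,b$ are the levels of $t,t'$.
\end{proof}

\subsection{The limit in Theorem~\ref{thm:master}(b)}\label{app:limit}

\begin{proof}
We have $\T_nf\to\T f$ for every $f\in\dom(\T)$. Hence $\T_n\to\T$ in the strong resolvent sense, and $\chi(\T_n)\to\chi(\T)$ strongly for every bounded continuous $\chi$ \citep[Theorems VIII.25 and VIII.20]{rs}. Let $\chi:\R\to[0,1]$ be continuous with compact support.

For the upper bound, apply Eq.~\eqref{eq:trunc} to $\chi(\T_n)f$. For $n\ge m$,
\[
\norm{\one_{[-m,m]}(\Theta)e^{\beta\Theta}\chi(\T_n)f}\le\norm{e^{\beta\Theta_n}\chi(\T_n)f}\le(1-\beta^2)^{-1}\norm{e^{\beta\T_n}\chi(\T_n)f}\,,
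\]
where $\one_{[-m,m]}(\Theta)e^{\beta\Theta}$ is understood as a bounded function of $\Theta$. Letting $n\to\infty$ gives
\[
\norm{\one_{[-m,m]}(\Theta)e^{\beta\Theta}\chi(\T)f}^2\le(1-\beta^2)^{-2}\int e^{2\beta r}\,\D\nu_f\,.
\]
Now let $\chi\uparrow1$, and then $m\to\infty$.

For the lower bound we may assume $\int e^{2\beta r}\D\mu_f<\infty$. Eq.~\eqref{eq:trunc} gives $(1-\beta^2)^2\norm{e^{\beta\T_n}\chi(\T_n)f}^2\le\norm{e^{\beta\Theta_n}f}^2$. The right side tends to $\int e^{2\beta r}\D\mu_f$ by dominated convergence, with dominating function $1+e^{2\beta r}$. Let $n\to\infty$, and then $\chi\uparrow1$.
\end{proof}

\subsection{Compactness}

The compactness in the next lemma is also noted by \citet{moreira}.

\begin{lemma}\label{lem:compact}
For Gaussian diffusion and $p$ of bounded support, $U_r$ is compact, and its norm on $H$ tends to $0$ as $r\to\infty$.
\end{lemma}

\begin{proof}
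Let $s=e^{2r}$, let $\gamma$ be the density of $\mathcal N(0,s\,\mathrm{Id})$, let $m=\E X$, and let $\Delta$ be the diameter of the support. Jensen's inequality gives $p_r(y)\ge\gamma(y-m)e^{-\Delta^2/(2s)}$. So the kernel of $U_r$ with respect to $p$ satisfies
\[
k(x,x')=\int\frac{\gamma(y-x)\gamma(y-x')}{p_r(y)}\,\D y\le e^{\Delta^2/(2s)}\,e^{(x-m)\cdot(x'-m)/s}\le e^{2\Delta^2/s}.
\]
The squared Hilbert--Schmidt norm of $U_r$ on $H$ is $\iint k^2\,\D p\,\D p-1\le e^{4\Delta^2/s}-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logconcave}}\label{app:logconcave}

\begin{proof}
Write $S=-\frac12\ln L$ and $A_r=e^{2r}L$. We first show that
\begin{equation}\label{eq:sandwich}
A_r(I+A_r)^{-1}\preceq I-U_r\preceq2A_r(I+A_r)^{-1}.
\end{equation}

For the left inequality, let $f\in H$ be bounded, and write $M_r^f=g(Y_r)$. Then $h(x)\triangleq U_rf(x)=\E g(x+e^rZ)$ is bounded and Lipschitz, with $e^r\nabla h(x)=\E[Zg(x+e^rZ)]$. Bessel's inequality gives
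\[
h(x)^2+e^{2r}|\nabla h(x)|^2\le\E\,g(x+e^rZ)^2.
\]
Integrating against $p$, we get $\norm{(I+A_r)^{1/2}h}^2\le R_f(r)$. Since $R_f(r)=\ip fh$, Cauchy--Schwarz gives $R_f(r)\le\ip f{(I+A_r)^{-1}f}$. This extends to all $f\in H$ by density.

For the right inequality, the law of $X$ given $Y_r$ is $e^{-2r}$-strongly log-concave. It therefore has Poincar\'e constant at most $e^{2r}$ \citep{bl}. So for $f$ in the form domain,
\[
\ip f{(I-U_r)f}=\E\,\Var(f\mid Y_r)\le\norm{A_r^{1/2}f}^2.
\]
Split a general $f\in H$ as $f_1+f_2$ with $f_1=(I+A_r)^{-1}f$. Using also $I-U_r\preceq I$, we get
\[
\ip f{(I-U_r)f}\le2\norm{A_r^{1/2}f_1}^2+2\norm{f_2}^2=2\ip f{A_r(I+A_r)^{-1}f}\,.
\]
This proves Eq.~\eqref{eq:sandwich}.

Let $H_m$ be the range of $\one_{[1/m,m]}(L)$, and let $f\in H_m$. By Eq.~\eqref{eq:sandwich}, both tails of $\mu_f$ decay exponentially, so $f\in\dom(\T)$. For $\lambda>0$ we have $\int\bigl((1+e^{2r}\lambda)^{-1}-\one_{r<0}\bigr)\D r=-\frac12\ln\lambda$. Therefore
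\[
\ip f{\T f}=\int\bigl(R_f(r)-\one_{r<0}\norm f^2\bigr)\,\D r\le\ip f{Sf}\,.
\]

For the lower bound, the identity $\int\frac{e^r\lambda}{1+e^{2r}\lambda}\,\D r=\frac\pi2\sqrt\lambda$ and Eq.~\eqref{eq:sandwich} give
\[
\int e^{-r}\,\D\mu_f=\int e^{-r}\ip f{(I-U_r)f}\,\D r\le\pi\ip f{L^{1/2}f}\,.
\]
Let $Q$ be the orthogonal projection of $\mathcal H$ onto $H_m$. It follows that $Qe^{-\Theta_n}Q\preceq\pi L^{1/2}+e^{-n}$ on $H_m$. The logarithm is operator monotone. It is also operator concave, so $Q(\ln A)Q\preceq\ln(QAQ)$ on $H_m$ for every bounded, positive and invertible $A$ \citep{davis}. Hence
\[
-Q\Theta_nQ\preceq\ln\bigl(\pi L^{1/2}+e^{-n}\bigr)\qquad\text{on }H_m\,.
\]
Letting $n\to\infty$ gives $\ip f{\T f}\ge\ip f{Sf}-(\ln\pi)\norm f^2$.

The union of the spaces $H_m$ is a core for $S$. On this core $S-\T$ is symmetric, with quadratic form between $0$ and $\ln\pi$. So it extends to a bounded operator $N$ with $0\preceq N\preceq\ln\pi$. The self-adjoint operators $\T$ and $S-N$ agree on a core for the latter, so they are equal.
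\end{proof}

\end{document}
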